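# CutMix Provably Learns Every Feature That Patches Share

Claude

*Autonomous unpublished manuscript*

## Abstract

CutMix is known to help a two-neuron network learn rare label-dependent features. We show that it does much more: it turns supervised training into self-supervised learning. First, we consider general discrete images and any architecture that encodes patches into tokens. For all but finitely many mixing rates, an encoder is optimal for CutMix exactly when each token is a sufficient statistic for the label and *the entire rest of the image*. Vanilla training and Cutout only require information about the label. Second, we show that gradient descent exploits this signal. For patches in dimension $d$ that share a bounded latent vector of arbitrary law, CutMix recovers every latent feature in a time set by the *easiest* part of the label. If one feature is linearly correlated with the label, this time is $O(d)$. On the same network, vanilla training and Cutout can need time $\Omega(d^{k-2})$ for arbitrarily large $k$, even with infinite data.

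## 1 Introduction

Cutout (DeVries and Taylor, 2017) hides part of a training image. CutMix (Yun et al., 2019) fills that part with a second image and mixes the two labels in proportion to area. Both methods improve accuracy, but CutMix also changes the learned representation. Its inventors reported better localization and transfer, and a recent ablation identifies it as the cause of local attention in small vision transformers (Santiago Toledo and Martínez, 2026).

Oh and Yun (2024) gave the first feature-learning analysis of these methods. For a two-neuron network and orthogonal features, they proved that Cutout learns rarer features than vanilla training and that CutMix learns rarer features still. They left more general architectures open. In their model each feature reveals the label by itself, and the obstacle to learning is the memorization of noise. This leaves two basic questions: *which features does CutMix learn in general, and can it learn features that more data alone would not deliver?*

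We address both through one observation. To predict a mixed label, a network must work out which patches came from the same image. Any feature that patches share is evidence for this, whether or not it correlates with the label.

### 1.1 Our Contributions

We compare vanilla training (ERM), Cutout and CutMix.

- We characterize the optimal patch encoders of all three methods, with no generative model and no restriction on width, depth or activation (Theorem 3.1). CutMix-optimal encoders preserve all mutual information between regions of the image. They transfer to every task that can be solved from each of two disjoint regions (Corollary 3.2).
- We prove that stochastic gradient descent with CutMix recovers all shared features from a random start, for every nondegenerate bounded latent law and every label that depends on it (Theorem 3.4).
- We prove that ERM and Cutout are slowed by features that influence the label only at high degree (Theorem 3.3). No fixed polynomial in $d$ bounds the resulting gap in training time (Corollary 3.5).

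### 1.2 Related Works

**Theoretical Analysis of Data Augmentation.** The closest work is Oh and Yun (2024), whose three-way comparison and patch-level formulation we adopt. Shen et al. (2022), Chidambaram et al. (2023) and Zou et al. (2023) show that other augmentations help to learn rare or additional label-dependent features. Park et al. (2022) describe CutMix as a regularizer. Chidambaram et al. (2022) and Oh and Yun (2023) study the minimizers of mixing losses. To our knowledge, no earlier result shows that CutMix must retain label-independent dependence between patches, or that it lowers the exponent of the training time.

**Feature Learning Theory.** The information exponent (Ben Arous et al., 2021) describes the time to find a first feature, and the leap (Abbe et al., 2023) describes the time to find all of them. These barriers can be lowered by reusing batches (Dandi et al., 2024), by input structure (Mousavi-Hosseini et al., 2023), and by explicit unsupervised pre-training (Jones-McCormick et al., 2025). Waber et al. (2026) obtain a polynomial separation from symmetry.

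We take the viewpoint of a fast head and a slow embedding from Bietti et al. (2023). Monotonicity of such flows appears there and in Li and Ruan (2025). Our Lemma B.1 is a version of it for polynomial heads, expressed through the average gradient outer product (Radhakrishnan et al., 2024).

**Self-Supervised Learning.** Contrastive learning yields sufficient statistics and transfers to tasks that are redundant across views (Tosh et al., 2021; Oko et al., 2025). We derive conclusions of this kind from the unmodified CutMix loss.

## 2 Problem Setting

An image is a tuple $X=(x_1,\dots,x_P)$ of $P\ge2$ patches, and its label $y$ is a one-hot vector. We write $|\cdot|$ for Euclidean and Frobenius norms.

### 2.1 Data Distribution

We use one model to study optimal encoders and another to study training dynamics.

**Definition 2.1 (Discrete Data).** Each patch $x_p$ takes values in a finite set $\mathcal X_p$, all with positive probability. The joint law of the patches is arbitrary, and $y=y(X)$ is an arbitrary function of the image.

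**Definition 2.2 (Shared-Feature Data).** Let $(\zeta,y)$ have any joint law in which $\zeta\in\mathbb R^r$ is bounded and $\mathrm{Cov}(\zeta)\succ0$. Fix a matrix $U\in\mathbb R^{d\times r}$ with orthonormal columns and a set $O\subseteq[P]$ with $|O|\ge3$. Draw independent noises $\xi_p\sim N(0,I_d)$.

- **Feature Patch:** for $p\in O$, set $x_p=U\zeta+\xi_p$.
- **Background Patch:** for $p\notin O$, set $x_p=\xi_p$.

The *information exponent* $\ell$ is the least degree of a polynomial in $\zeta$ that has nonzero covariance with $y$. It is finite unless $y$ is independent of $\zeta$.

The data have a *$k$-hard block* if $\zeta=(\zeta^E,\zeta^H)$, where $\zeta^H$ is centered and independent of $\zeta^E$, and
$$\mathbb E\big[(y-\mathbb E[y\mid\zeta^E])\,R(\zeta^H)\,\big|\,\zeta^E\big]=0$$
for every polynomial $R$ of degree less than $k$. We write $U_H$ for the columns of $U$ that carry $\zeta^H$.

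### 2.2 Neural Network Architecture

**Definition 2.3 (Patch Network).** A patch network has the form $f(X)=H(\phi_1(x_1),\dots,\phi_P(x_P))$. We call $\phi$ the *encoder*, its outputs the *tokens*, and $H$ the *head*. A hidden patch reaches the head as a special blank token.

This form includes vision transformers and the network of Oh and Yun (2024). For the dynamics we use the following instance.

**Definition 2.4 (Polynomial-Head Network).** The tokens are $Z_p=W^\top x_p$, where $W\in\mathbb R^{d\times m}$. The head is $H(Z)=A\psi(Z)$, where $\psi$ is a fixed basis of the space $\mathcal P_K$ of polynomials of degree at most $K$ in $Z=(Z_1,\dots,Z_P)$. Under Cutout, each pattern of blanks that can occur has its own such head on the visible tokens. Both $A$ and $W$ are trained.

For example, one may take $\psi_j(Z)=(\langle u_j,Z\rangle+b_j)^K$ with generic $u_j,b_j$. This is a three-layer convolutional network with a frozen middle layer.

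### 2.3 Training Methods

Each method produces an augmented example $(\tilde X,Y)$.

**Vanilla Training.** We set $(\tilde X,Y)=(X,y)$.

**Cutout Training.** We draw a visible set $S$ from any fixed law, blank the other patches, and set $Y=y$.

**CutMix Training.** We draw independent examples $(X,y)$ and $(X',y')$. With probability $\theta$, the *mixing rate*, we draw $S\subseteq[P]$ from a mask law $\pi$. Otherwise $S=[P]$. The image $\tilde X$ agrees with $X$ on $S$ and with $X'$ elsewhere, and
$$Y=\frac{|S|}P\,y+\Big(1-\frac{|S|}P\Big)y'.$$

An encoder is *optimal* for a method if, with some head, it attains the least population loss among all functions of $\tilde X$. For both cross-entropy and square loss, this means that $\mathbb E[Y\mid\tilde X]$ is a function of the tokens.

For the dynamics we use $L(A,W)=\frac12\mathbb E|f(\tilde X)-Y|^2$, and $L^*$ denotes the infimum of this loss over all measurable $f$. We start from $A_0=0$ and a uniformly random $W_0$ with orthonormal columns. For $t<T$ we update both layers simultaneously:
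$$A_{t+1}=A_t-\eta_h\widehat\nabla_AL(A_t,W_t),\qquad W_{t+1}=W_t-\eta\,\widehat\nabla_WL(A_t,W_t).$$
Each gradient is an average over $B$ fresh independent augmented examples, and $B=\infty$ means exact gradients. We call $\eta T$ the *training time*.

### 2.4 Assumptions on the Choice of Problem Parameters

**Assumption 2.5 (Discrete Data).** Every image in the support has a patch that also occurs, at the same position, in an image of another class. Also, $\pi(\{p\})>0$ for every $p$.

**Assumption 2.6 (Shared-Feature Data).** We have $m\ge r$ and $\theta\in(0,1]$. At least two different partitions of $O$ into two nonempty parts arise from $\pi$ with positive probability.

The mask law of Oh and Yun (2024) meets both conditions on $\pi$. So do uniformly random rectangles on a grid of patches.

For shared-feature data, $d$ is sufficiently large. Constants $c,C>0$ never depend on $d,U,\eta,\eta_h,B$ or $T$, but they may depend on everything else. We set
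$$\tau=\sqrt{d/B}\,\log^{K+1}(dT),\qquad \beta=\eta/\eta_h+\eta T\tau .$$

## 3 Main Results

Call $a,a'\in\mathcal X_p$ *interchangeable* if
$$\mathrm{Law}(X_{-p},y\mid x_p=a)=\mathrm{Law}(X_{-p},y\mid x_p=a'),$$
where $X_{-p}$ denotes all the other patches. Call an encoder *sufficient* if two values of a patch receive the same token only when they are interchangeable.

**Theorem 3.1.** Consider discrete data under Assumption 2.5. For all but at most $\sum_p|\mathcal X_p|^2$ mixing rates $\theta\in(0,1)$, every encoder $\phi$ satisfies the following:

- (ERM keeps the label): $\phi$ is optimal for ERM if and only if $y$ is a function of the tokens.
- (Cutout keeps partial evidence about the label): $\phi$ is optimal for Cutout if and only if $\mathbb E[y\mid X_S]$ is a function of the tokens in $S$, for every visible set $S$ of positive probability.
- (CutMix keeps everything that patches share): $\phi$ is optimal for CutMix if and only if it is sufficient. In that case it is also optimal for ERM and Cutout.

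The first two items restate the definition and are included for comparison. The third is proved in Appendix A.

To see that the three conditions differ, let $X=(y,(y,h),h)$, where $h$ is a random string independent of a nonconstant label $y$. Keeping only the first patch is optimal for ERM. It is not optimal for Cutout if the second patch can be visible without the first. Erasing only $h$ is optimal for Cutout. CutMix must keep all of $h$.

**Corollary 3.2.** In the setting of Theorem 3.1, let $\phi$ be optimal for CutMix, and let $S,S'\subseteq[P]$ be disjoint.

- (Preserves dependence): $I(\phi(X_S);\phi(X_{S'}))=I(X_S;X_{S'})$.
- (Transfers): If a new label can be predicted with error at most $\varepsilon$ from $X_S$, and also from $X_{S'}$, then it can be predicted from the tokens with error at most $3\varepsilon$.

We now turn to gradient descent on shared-feature data under Assumption 2.6. ERM and Cutout ignore a hard block for a long time.

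**Theorem 3.3.** Suppose the data have a $k$-hard block with $k\ge3$. Fix $K\ge1$ and $\delta\in(0,1)$. There are constants $c,C$ such that the following holds. Run ERM or Cutout with
$$\eta_h\le c,\qquad \eta\le c\,\eta_h,\qquad \eta T\tau\le d^{-1/2},\qquad 1\le\eta T\le c\,d^{k-2}.$$
Then, with probability at least $1-\delta$, every $t\le T$ satisfies:

- (Does not learn the hard features): $|U_H^\top W_t|\le Cd^{-1/2}$.
- (No head can compensate): Every classifier built on the tokens of $W_t$ has test accuracy at most $\mathrm{acc}_E+Cd^{-1/2}$, where $\mathrm{acc}_E$ is the best accuracy attainable from $\zeta^E$.

The proof is in Appendix C. For CutMix, only the information exponent matters.

**Theorem 3.4.** Suppose $\ell<\infty$, and fix $\varepsilon,\delta\in(0,1)$. For every sufficiently large constant $K$, there are constants $c,C$ such that the following holds. Run CutMix with
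$$\eta_h\le c,\qquad \beta\le c\,d^{-1/2},\qquad \eta T\ge C\,d^{\max(\ell-1,\,1)}.$$
Then, with probability at least $1-\delta$:

- (Learns every feature): $\|(I-\Pi)U\|_{\rm op}\le\varepsilon$, where $\Pi$ projects onto the column space of $W_T$.
- (Nearly minimizes the loss): $L_{\rm CutMix}(A_T,W_T)\le L^*_{\rm CutMix}+\varepsilon$.
- (Nearly Bayes optimal after refitting the head): $\min_AL_{\rm ERM}(A,W_T)\le L^*_{\rm ERM}+\varepsilon$.

The proof is in Appendix D. The first item includes features on which the label does not depend at all. For $\ell\le2$, the hypotheses can be met with
$$\eta_h=\Theta(1),\qquad\eta=\Theta(d^{-1/2}),\qquad T=\Theta(d^{3/2}),\qquad B=\widetilde\Theta(d^4).$$

**Corollary 3.5.** Let $k\ge4$, $O=[P]$ and $\theta<1$. Let $\zeta=(\zeta^0,\dots,\zeta^k)$ be uniform on $\{\pm\mu\}^{k+1}$, for a large enough constant $\mu$. Let the class be the pair $(\mathrm{sign}\,\zeta^0,\ \mathrm{sign}\prod_{i\ge1}\zeta^i)$. For large enough constant $K$ and the hyperparameters just displayed, each of the following holds with probability at least $1-\delta$:

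- The network trained by CutMix has test accuracy at least $99\%$ after $O(d^{3/2})$ steps, with no refitting.
- With the same hyperparameters, ERM and Cutout give accuracy at most $\frac12+o(1)$, whichever head is used. With $B=\infty$, this persists for $\Omega(d^{k-3/2})$ steps.

## 4 Overview of Analysis

When the head is faster than the embedding, $W$ approximately follows the gradient flow of $\bar L(W)=\min_AL(A,W)$. The Łojasiewicz inequality shows that the trajectory has bounded length. As a result, the errors caused by the lag of the head have a small sum over the whole run.

Along the flow, the part of $W$ orthogonal to the features satisfies $\dot W_\perp=-W_\perp\Gamma$, where $\Gamma$ is the average gradient outer product of the head. A token direction is therefore cleaned of noise at the rate at which the head uses it.

### 4.1 Vanilla Training and Cutout Training

Let $\rho=|U_H^\top W|$, which starts at order $d^{-1/2}$. Below order $k$, the hard block only perturbs the prediction, so the gradient does not amplify it. We show that $\frac{d}{ds}\rho^2\le C\rho^{2k-2}$, which gives the time $d^{k-2}$.

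### 4.2 CutMix Training

Take any latent direction, and let $t_p$ be its value in patch $p$ of a mixed image. There are only two source images, with values $t$ and $t'$. Hence any three feature patches satisfy
$$(t_p-t_i)(t_p-t_j)=(t-t')^2\cdot\mathbb 1\{i\text{ and }j\text{ share a source, and }p\text{ has the other}\}.\tag{1}$$
A quadratic in *any* feature thus carries information about the mask.

Suppose this information were useless for predicting $Y$. We show that the optimal predictor would then depend only on the sum of the feature tokens, and that such a predictor must be constant. So once the network predicts better than a constant, every feature is useful at second order. The weakest overlap $\sigma$ between $W$ and $U$ then satisfies $\dot\sigma\gtrsim\sigma^3$ until it is close to one, which takes time $O(d)$.

**Practical Insights.** In this mechanism, the label only has to distinguish the two source images some of the time. The remaining signal comes from the coherence of each image. This offers an explanation for the transfer and locality effects mentioned in Section 1, although we have not tested it experimentally.

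## 5 Conclusion

CutMix adds a self-supervised task to supervised learning. At its optimum, tokens retain all dependence between patches. During training, this task replaces the cost of the hardest feature by the cost of the easiest one, or by $O(d)$ if that is larger.

**Limitation and Future Work.** Theorem 3.1 concerns exact population optima. The dynamical results use a polynomial head, square loss, two learning rates and large fresh batches, and their constants are not explicit. Their data model differs from that of Oh and Yun (2024), so they do not subsume that paper's theorems. Theorem 3.3 is about gradient descent with accurate gradients and does not cover small-batch noise. It is not a computational hardness result, since principal component analysis also finds $U$. Extending the dynamics to attention heads and to features at random positions remains open.

## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
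- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005.
- J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. Bernoulli, 2018.
- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
- A. Bietti, J. Bruna, L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.
- M. Chidambaram, X. Wang, Y. Hu, C. Wu, R. Ge. Towards understanding the data dependency of Mixup-style training. ICLR, 2022.
- M. Chidambaram, X. Wang, C. Wu, R. Ge. Provably learning diverse features in multi-view data with midpoint Mixup. ICML, 2023.
- Y. Dandi et al. The benefits of reusing batches for gradient descent in two-layer networks. ICML, 2024.
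- T. DeVries, G. Taylor. Improved regularization of convolutional neural networks with Cutout. arXiv:1708.04552, 2017.
- T. Jones-McCormick, A. Jagannath, S. Sen. Provable benefits of unsupervised pre-training and transfer learning via single-index models. arXiv:2502.16849, 2025.
- Y. Li, F. Ruan. Gradient flow in the kernel learning problem. arXiv:2506.08550, 2025.
- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. Les Équations aux Dérivées Partielles, CNRS, 1963.
- A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. Erdogdu. Gradient-based feature learning under structured data. NeurIPS, 2023.
- J. Oh, C. Yun. Provable benefit of Mixup for finding optimal decision boundaries. ICML, 2023.
- J. Oh, C. Yun. Provable benefit of Cutout and CutMix for feature learning. NeurIPS, 2024. arXiv:2410.23672.
- K. Oko, L. Lin, Y. Cai, S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. Preprint, 2025.
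- C. Park, S. Yun, S. Chun. A unified analysis of mixed sample data augmentation. NeurIPS, 2022.
- A. Radhakrishnan, D. Beaglehole, P. Pandit, M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. Science, 2024.
- E. Santiago Toledo, A. F. Martínez. Inducing spatial locality in vision transformers through the training protocol. arXiv:2605.16390, 2026.
- R. Shen, S. Bubeck, S. Gunasekar. Data augmentation as feature manipulation. ICML, 2022.
- C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT, 2021.
- J. Waber, V. Piccolo, Y. Dandi, F. Krzakala. Symmetry-aware feature learning: a polynomial separation for multi-index models. arXiv:2610.08420, 2026.
- S. Yun et al. CutMix: regularization strategy to train strong classifiers with localizable features. ICCV, 2019.
- D. Zou, Y. Cao, Y. Li, Q. Gu. The benefits of Mixup for feature learning. ICML, 2023.

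## A Proof for Optimal Encoders

### A.1 Proof of Theorem 3.1

**Sufficient encoders are optimal.** Let $a,a'\in\mathcal X_p$ be interchangeable. For each of the three methods, $(\tilde X_{-p},Y)$ has the same law given $\tilde x_p=a$ as given $\tilde x_p=a'$. Replacing $a$ by $a'$ therefore keeps an augmented image in the support and leaves $\mathbb E[Y\mid\tilde X]$ unchanged. Replacing patches one at a time shows that this conditional mean is a function of the tokens of any sufficient encoder.

**The optimal CutMix predictor.** Fix $p$, and let $\Omega$ be the support of $X_{-p}$. For $z\in\Omega$, put $u_a(z)=\mathbb P(X_{-p}=z\mid x_p=a)$.

Suppose mixing is applied, and the source image of patch $p$ has remaining patches $z_0$. Let $\mathsf K(z_0,z)$ be the probability that $\tilde X_{-p}=z$. This kernel depends on neither $a$ nor $\theta$. For $z\in\Omega$,
$$\mathsf K(z_0,z)\ge\pi(\{p\})\,\mathbb P(X_{-p}=z)>0.$$
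Hence $D_a(z):=\sum_{z_0}u_a(z_0)\mathsf K(z_0,z)$ is positive, and every $(a,z)\in\mathcal X_p\times\Omega$ lies in the support of $\tilde X$.

Let $G_a(z)$ be the mean of $Y$ given that mixing is applied and $\tilde X=(a,z)$. Mixing does not change the law of a single patch, so Bayes' rule gives
$$F_\theta(a,z):=\mathbb E[Y\mid\tilde X=(a,z)]=G_a(z)+\frac{(1-\theta)u_a(z)}{(1-\theta)u_a(z)+\theta D_a(z)}\big(y(a,z)-G_a(z)\big).\tag{2}$$
The last term is read as zero when $u_a(z)=0$.

If $u_a(z)>0$, then $y(a,z)\ne G_a(z)$. Indeed, by Assumption 2.5, the image $(a,z)$ can be produced by pasting into it one identical patch from an image of another class. So $G_a(z)$ puts positive mass on that class.

**The predictor identifies the context law.** Suppose $F_\theta(a,z)=F_\theta(a',z)$ for all $z\in\Omega$ and all $\theta\in(0,1)$.

Letting $\theta\to1$ gives $G_a=G_{a'}$. The last terms in (2) therefore agree, so $u_a$ and $u_{a'}$ have the same support. On this support, letting $\theta\to0$ gives $y(a,z)=y(a',z)$. Comparing the weights in (2) then gives $u_a/D_a=u_{a'}/D_{a'}$.

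On the common support, the ratio $g=u_a/u_{a'}$ thus satisfies
$$g(z)=\frac{\sum_{z_0}g(z_0)\,u_{a'}(z_0)\mathsf K(z_0,z)}{\sum_{z_0}u_{a'}(z_0)\mathsf K(z_0,z)}.$$
All weights in this average are positive. Evaluating it at a maximizer of $g$ shows that $g$ is constant, and hence $g=1$. So $a$ and $a'$ are interchangeable.

**Counting exceptional rates.** If $a,a'$ are not interchangeable, then for some $z\in\Omega$ the equation $F_\theta(a,z)=F_\theta(a',z)$ is not an identity in $\theta$. After clearing denominators it has degree at most two, so it has at most two solutions.

Discard these solutions for every position and every such pair. This removes at most $\sum_p|\mathcal X_p|^2$ rates. For any other rate, an encoder that merges a non-interchangeable pair gives the same tokens to two images in the support of $\tilde X$ that have different conditional means. It is therefore not optimal. $\square$

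### A.2 Proof of Corollary 3.2

The ratio $\mathbb P(X=x)/\prod_p\mathbb P(x_p)$ is unchanged when a patch is replaced by an interchangeable one. It is therefore a function of the tokens. Given all tokens, the patches are consequently independent, and patch $p$ has the law of $x_p$ given $\phi_p(x_p)$. So $X_S,\ \phi(X_S),\ \phi(X_{S'}),\ X_{S'}$ is a Markov chain, and data processing in both directions gives the first claim.

Let $h(X_S)$ and $h'(X_{S'})$ be the two predictors. Resample $X_S$ given its tokens to obtain $\hat X_S$. The pair $(\hat X_S,X_{S'})$ has the same law as $(X_S,X_{S'})$. Thus $h(\hat X_S)\neq h'(X_{S'})$ with probability at most $2\varepsilon$, and $h(\hat X_S)$ has error at most $3\varepsilon$. Some fixed value of the resampling randomness does at least as well. $\square$

## B Proof Preliminaries

### B.1 The Loss with an Optimal Head

Put $M=U^\top W$, $Q=W^\top W$ and $\mathcal W=\{W:\|Q-I\|_{\rm op}\le\frac12\}$. Let $\zeta_p$ be the latent vector carried by patch $p$ of the augmented image, with $\zeta_p=0$ for background patches.

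Given the mask, the latent vectors and the labels, the visible tokens are independent with laws $N(M^\top\zeta_p,Q)$. Hence $L$ is a polynomial in $(A,M,Q)$ whose coefficients do not depend on $d$. The tokens have a positive density, so compactness gives the following fact.

**Norm equivalence.** Uniformly over $\|M\|_{\rm op}\le2$ and $\|Q-I\|_{\rm op}\le\frac12$, the $L^2$ norm on $\mathcal P_K$ is equivalent to the norm of the coefficients.

Thus $L$ is uniformly strongly convex in $A$ for $W\in\mathcal W$. Its minimizer $A^*(W)$ and minimum $\bar L(W)$ are analytic functions of $(M,Q)$. They and their first two derivatives in $W$ are bounded by $C$ on $\mathcal W$. The same holds for $L$ when $A$ is bounded. Also, $\nabla\bar L(W)=\nabla_WL(A^*(W),W)$.

From now on, $H$ denotes the optimal head. It satisfies the normal equations
$$\mathbb E[(H(Z)-Y)\,R(Z)]=0\qquad\text{for all }R\in\mathcal P_K.\tag{3}$$
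For Cutout, (3) holds separately for each visible set, and $\bar L$ is the average of the corresponding minima.

Let $\partial_pH$ be the Jacobian of $H$ in token $p$, and define
$$\Gamma=\sum_p\mathbb E\big[(\partial_pH)^\top\partial_pH\big],\qquad J=\sum_p\mathbb E\big[\zeta_p(H-Y)^\top\partial_pH\big].$$

**Lemma B.1.** On $\mathcal W$, we have $\nabla\bar L=W\Gamma+UJ$ and $W^\top\nabla\bar L=0$. Moreover, $\bar L(WV)=\bar L(W)$ for every invertible $V$.

*Proof.* We have $\nabla\bar L=\sum_p\mathbb E[(U\zeta_p+\xi_p)(H-Y)^\top\partial_pH]$. Gaussian integration by parts turns the noise term into
$$W\Big(\Gamma+\sum_{p,j}\mathbb E\big[(H_j-Y_j)\,\partial_p^2H_j\big]\Big),\tag{4}$$
where $j$ indexes outputs. The last sum vanishes by (3).

The space $\mathcal P_K$ is invariant under invertible linear changes of the tokens, which gives $\bar L(WV)=\bar L(W)$. Differentiating at $V=I$ gives $W^\top\nabla\bar L=0$. $\square$

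**Lemma B.2.** There are a finite set $\mathcal V\subset\mathbb R$ and $\vartheta\in[\frac12,1)$, both independent of $d$, such that $\mathrm{dist}(\bar L(W),\mathcal V)^\vartheta\le C|\nabla\bar L(W)|$ on $\mathcal W$.

*Proof.* After a rotation, the columns of $U$ and $W$ lie in $\mathbb R^{r+m}$, with $U$ the first $r$ coordinate vectors. By Lemma B.1, the gradient's columns lie there too. So it suffices to treat $d=r+m$.

The inequality of Łojasiewicz (1963) states that a real analytic function $F$ satisfies $|F(w)-F(w_0)|^\vartheta\le C|\nabla F(w)|$ near any point $w_0$, for some $\vartheta<1$ and $C$. Cover the compact set $\mathcal W$ by finitely many such neighborhoods. Let $\mathcal V$ consist of the values at their centers, and let $\vartheta$ be the largest of $\frac12$ and their exponents. $\square$

### B.2 Quantities at the Beginning and Gradient Errors

Let $\sigma(M)$ be the $r$-th largest singular value of $M$. Let $\mathcal R$ be the set of $(A,W)$ with $W\in\mathcal W$ and $|A-A^*(W)|\le1+\sup_{\mathcal W}|A^*|$.

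**Lemma B.3.** There is $\gamma\in(0,1)$, depending only on $r,m,\delta$, such that the following hold with probability at least $1-\delta$:

- $\gamma d^{-1/2}\le\sigma(M_0)\le|M_0|\le\gamma^{-1}d^{-1/2}$.
- At every step $t<T$ with $(A_t,W_t)\in\mathcal R$, the minibatch gradient is within $\tau$ of $\nabla L$.

*Proof.* The matrix $\sqrt d\,M_0$ converges in law to an $r\times m$ standard Gaussian matrix, which has rank $r$ almost surely. This gives the first item with probability at least $1-\delta/2$.

On $\mathcal R$, a single-example gradient has norm at most
$$C(1+|Z|)^{2K}+C\sum_p|\tilde x_p|\,(1+|Z|)^{2K-1}.$$
Its $L^s$ norm is therefore at most $C\sqrt d\,s^K$ for $s\ge2$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, the centered average of $B$ independent copies has $L^s$ norm at most $C\sqrt{s/B}$ times this bound.

Take $s=2\log(dT)$. For large $d$, Markov's inequality shows that the error exceeds $\tau$ with conditional probability at most $(dT)^{-2}$. A union bound over the steps finishes the proof. $\square$

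We work on this event from now on.

### B.3 The Head Tracks Its Optimum

Put $a_t=|A_t-A^*(W_t)|$ and $g_t=|\nabla\bar L(W_t)|$. The next proof adapts the classical finite-length argument (Absil et al., 2005) to two learning rates and inexact gradients.

**Lemma B.4.** Suppose $\eta_h\le c$, $\beta\le c$ and $\eta T\ge1$. For each of the three methods and all $t\le T$, we have $(A_t,W_t)\in\mathcal R$ and
$$|Q_t-I|\le C\beta,\qquad a_t\le Ce^{-c\eta_ht}+C\beta,\qquad \eta\sum_{s<t}g_s\le C,\qquad\eta\sum_{s<t}a_s\le C\beta.$$

*Proof.* Put $\kappa=\eta/\eta_h$. Each of $\kappa,\tau,\eta$ is at most $\beta$. Assume inductively that up to step $t<T$ the iterates lie in $\mathcal R$ and satisfy $|Q_s-I|\le\frac14$. The steps in $W$ then have length $O(\eta)$ and stay in $\mathcal W$. For $s\le t$,
$$W_{s+1}=W_s-\eta\nabla\bar L(W_s)+O(\eta(a_s+\tau)).\tag{5}$$

Strong convexity in $A$ and the Lipschitz continuity of $A^*$ give
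$$a_{s+1}\le(1-2c\eta_h)a_s+\eta_h\tau+C\eta(g_s+a_s+\tau)\le(1-c\eta_h)a_s+C\eta_h(\kappa g_s+\tau).\tag{6}$$
Since $g_s\le C$, this yields $a_{t+1}\le(1-c\eta_h)^{t+1}a_0+C\beta$.

Square (6) using convexity, and apply the smoothness of $\bar L$ to (5). This gives
$$a_{s+1}^2\le(1-c\eta_h)a_s^2+C\eta_h(\kappa^2g_s^2+\tau^2),$$
$$\bar L(W_{s+1})\le\bar L(W_s)-\tfrac\eta2g_s^2+C\eta(a_s^2+\tau^2).$$
Define $E_s=\bar L(W_s)+C_1\kappa a_s^2$ and $h_s=(g_s^2+a_s^2)^{1/2}$. For a large constant $C_1$ and small enough $\kappa$,
$$E_{s+1}\le E_s-\tfrac\eta4h_s^2+C\eta\tau^2.$$

By Lemma B.2 and $2\vartheta\ge1$, every $u\in[E_s-\frac\eta4h_s^2,E_s]$ satisfies $\mathrm{dist}(u,\mathcal V)^\vartheta\le Ch_s$. Consider
$$\Phi(u)=\int_0^u\frac{dx}{\mathrm{dist}(x,\mathcal V)^\vartheta+\tau}.$$
This function is increasing. Because $\vartheta<1$, it is bounded on bounded intervals uniformly in $\tau\ge0$. It is $1/\tau$-Lipschitz when $\tau>0$. Therefore
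$$\Phi(E_{s+1})-\Phi(E_s)\le-c\eta\frac{h_s^2}{h_s+\tau}+C\eta\tau\le-c\eta h_s+C\eta\tau,$$
where $0/0$ is read as $0$. Summing gives $\eta\sum_{s\le t}h_s\le C(1+\eta T\tau)\le C$.

Now sum (6) and multiply by $\kappa$. This gives $\eta\sum_{s\le t}a_s\le C\kappa+C\eta T\tau=C\beta$. Finally, (5) and $W^\top\nabla\bar L=0$ give
$$|Q_{s+1}-Q_s|\le C\eta(a_s+\tau)+C\eta^2g_s.\tag{7}$$
Hence $|Q_{t+1}-I|\le C\beta$. None of these constants depends on $t$, so small $\beta$ closes the induction. $\square$

## C Proof for ERM and Cutout

Write $M_H=U_H^\top W$ and $\rho=|M_H|$. Let $J_H$ consist of the rows of $J$ that correspond to $\zeta^H$.

### C.1 The Gradient Does Not Amplify the Hard Block

**Lemma C.1.** Let $W\in\mathcal W$ with $\rho\le c$, and put $G=U_H^\top\nabla\bar L(W)$. Then
$$\langle M_H,G\rangle\ge c|G|^2-C\rho^{2k-2}.$$

*Proof.* The inequality is preserved when $G$ is averaged, so we may fix the visible set. By Lemma B.1, $G=M_H\Gamma+J_H$. Since $0\preceq\Gamma\preceq CI$, we have $\langle M_H,M_H\Gamma\rangle\ge c|M_H\Gamma|^2$. It remains to prove the inequality with $J_H$ in place of $G$.

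Let $\nu=M_H^\top\zeta^H$, and obtain $Z^0$ from $Z$ by subtracting $\nu$ from each visible feature token. Then $(Z^0,\zeta^E)$ is independent of $\zeta^H$. Equip vector-valued polynomials of degree at most $K$ with the $L^2(Z^0)$ norm $\|\cdot\|$.

Let $\partial$ be the sum of $\partial_p$ over the visible feature patches. Define the operators
$$\partial_\nu R=(\partial R)\nu,\qquad \mathsf T_\nu=\sum_{j\le K}\partial_\nu^j/j!.$$
Then $(\mathsf T_\nu R)(Z^0)=R(Z)$. By norm equivalence, $\partial_\nu$ has operator norm at most $C\rho$. In particular, $\mathbb E\mathsf T_\nu$ has a bounded inverse.

For a matrix $V$ of the same shape as $M_H$, define
$$R_V=(\partial H)V^\top\zeta^H,\qquad D_V=(\mathbb E\|R_V\|^2)^{1/2}\le C|V|,$$
$$R'_V=(\mathbb E\mathsf T_\nu)^{-1}\mathbb E[\mathsf T_\nu R_V],\qquad\Xi_V=\mathsf T_\nu(R_V-R'_V).$$
Here $R_V$ and $\Xi_V$ are random polynomials that depend on $\zeta^H$ and have mean zero. The polynomial $R'_V$ is deterministic. Since $\mathbb E[\mathsf T_\nu R_V]=\mathbb E[(\mathsf T_\nu-I)R_V]$, we have $\|R'_V\|\le C\rho D_V$.

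Applying (3) to $R'_V$ gives
$$\langle V,J_H\rangle=\mathbb E\langle H(Z)-y,R_V(Z)\rangle=\mathbb E\langle H(Z)-y,\Xi_V(Z^0)\rangle.$$
With $\bar y=\mathbb E[y\mid\zeta^E]$, split
$$H(Z)-y=\big(H(Z)-H(Z^0)\big)+\big(H(Z^0)-\bar y\big)-(y-\bar y).$$

- We have $\mathsf T_\nu H-H=R_{M_H}+O(\rho\|R_{M_H}\|)$. With $D=D_{M_H}$, the first term therefore contributes $\mathbb E\langle R_{M_H},R_V\rangle+O(\rho DD_V)$.
- The second term contributes zero, because $\Xi_V$ has mean zero and is independent of $(Z^0,\zeta^E)$.
- For the third term, expand $\Xi_V$ as a polynomial in $\zeta^H$. Terms of degree below $k$ contribute zero by hardness. The others come from $\partial_\nu^jR_V$ with $j\ge k-1$ and from $\partial_\nu^jR'_V$ with $j\ge k$. They contribute $O(\rho^{k-1}D_V)$.

Taking $V=M_H$ and using Young's inequality gives $\langle M_H,J_H\rangle\ge\frac12D^2-C\rho^{2k-2}$. Taking the supremum over $|V|=1$ gives $|J_H|\le C(D+\rho^{k-1})$. Together these prove the claim. $\square$

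### C.2 Proof of Theorem 3.3

Lemma B.4 applies. For an arbitrary head $A$, the computation leading to (4) shows that $U_H^\top\nabla_WL(A,W)$ is a polynomial in $(A,M,Q)$. It vanishes whenever $M_H=0$. Indeed, its noise part has the factor $M_H$, and its signal part vanishes by independence, centering and hardness. Its derivative in $A$ is therefore $O(\rho)$ on $\mathcal R$.

It follows that
$$\rho_{t+1}\le|M_{H,t}-\eta G_t|+C\eta a_t\rho_t+\eta\tau.$$
For $\eta\le c$ and $\rho_t\le c$, Lemma C.1 gives $|M_{H,t}-\eta G_t|^2\le\rho_t^2+C\eta\rho_t^{2k-2}$. Hence
$$\rho_{t+1}\le\big(1+C\eta\rho_t^{2k-4}+C\eta a_t\big)\rho_t+\eta\tau.$$

Put $\bar\rho=3(\gamma^{-1}+1)d^{-1/2}$. If $\rho_s\le\bar\rho$ for all $s\le t$, then
$$\rho_{t+1}\le(\rho_0+\eta T\tau)\exp\big(C\eta T\bar\rho^{\,2k-4}+C\beta\big).$$
The exponent is at most $1$ when the constant $c$ in the theorem is small enough. So $\rho_{t+1}\le\bar\rho$, which proves the first item.

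Now consider a clean image. Given $(\zeta,y)$, the tokens $Z$ and $Z^0$ are Gaussian with the same well-conditioned covariance, and their means differ by $O(\rho_t)$. So $(Z,y)$ and $(Z^0,y)$ are within $O(\rho_t)$ in total variation. Since $Z^0$ is a function of $\zeta^E$ and independent noise, no classifier of $Z^0$ has accuracy above $\mathrm{acc}_E$. This proves the second item. $\square$

## D Proof for CutMix

The proof of Theorem 3.4 has five steps:

1. Show that every feature carries second-order information about $Y$ (Section D.1).
2. Deduce a uniform lower bound on $\Gamma$ (Section D.2).
3. Reduce the iterates to a gradient flow with small jumps (Section D.3).
4. Show that the network comes to predict better than a constant (Section D.4).
5. Show that it then learns all features, and bound the losses (Section D.5).

For a random vector, $\mathrm{Var}$ denotes the sum of the variances of its coordinates. For $W$ with orthonormal columns, put
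$$v(W)=\mathrm{Var}(H(Z))=\mathrm{Var}(Y)-2\bar L(W).$$
We use the standard fact that polynomials are dense in $L^2$ of any law on Euclidean space that has a finite exponential moment.

### D.1 The Three-Patch Lemma

Let $N\in\mathbb R^{r\times(m-1)}$, and put $\chi_p=N^\top\zeta_p$. Let $Z'_p$ be $\chi_p$ plus independent standard Gaussian noise, and let $F_N=\mathbb E[Y\mid Z']$. For a unit vector $u\in\mathbb R^r$ and distinct $p,i,j\in O$, put
$$t_p=\langle u,\zeta_p\rangle,\qquad w_{pij}=(t_p-t_i)(t_p-t_j).$$

**Lemma D.1.** If $\mathbb E[(Y-F_N)\,w_{pij}\mid Z']=0$ for all distinct $p,i,j\in O$, then $F_N$ is constant.

*Proof.* Put $\mathcal E(z)=\exp\sum_{p\in O}\big(\langle z_p,\chi_p\rangle-\frac12|\chi_p|^2\big)$. By Bayes' rule,
$$F_N(z)=\frac{\mathbb E[Y\mathcal E(z)]}{\mathbb E[\mathcal E(z)]}.\tag{8}$$

*The predictor depends only on the sum.* Suppose that, with positive probability, the mask keeps $i$ and $j$ together and separates them from some $p\in O$. By (1), $w=w_{pij}$ is nonnegative. Also $\mathbb Ew>0$, because $\mathrm{Cov}(\zeta)\succ0$. The hypothesis and continuity give, for every $z$,
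$$F_N(z)=\frac{\mathbb E[wY\mathcal E(z)]}{\mathbb E[w\mathcal E(z)]}.$$
On the event $w>0$ we have $\chi_i=\chi_j$. So $F_N$ is unchanged when a vector is added to $z_i$ and subtracted from $z_j$.

Join all such pairs $i,j$ by an edge. The resulting graph on $O$ is connected. Otherwise its components would coincide with the two parts of every nontrivial partition that occurs, contrary to Assumption 2.6. Hence $F_N(z)=f_0(\sum_{p\in O}z_p)$ for some function $f_0$.

*Such a predictor is constant.* Let $\mathcal S$ be the compact support of $N^\top\zeta$, and let $\chi_+\in\mathcal S$ have maximal norm. It is the unique maximizer of $\langle\chi_+,\cdot\rangle$ on $\mathcal S$. Choose $p,i\in O$ that are separated with positive probability. Then $(\chi_p,\chi_i)$ has support $\mathcal S\times\mathcal S$.

Fix a vector $b$. Evaluate (8) at $z_p=b+s\chi_+$ and $z_i=-s\chi_+$, with all other tokens zero. For every $s>0$ we obtain
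$$f_0(b)=\frac{\mathbb E_s\big[Ye^{\langle b,\chi_p-\chi_+\rangle}\big]}{\mathbb E_s\big[e^{\langle b,\chi_p-\chi_+\rangle}\big]}.$$
Here $\mathbb E_s$ is the expectation under the law with density proportional to $\mathcal E(0)\,e^{s\langle\chi_+,\chi_p-\chi_i\rangle}$.

As $s\to\infty$, this law concentrates on the maximizers of $\langle\chi_+,\chi_p-\chi_i\rangle$ over $\mathcal S\times\mathcal S$. Thus $\chi_p\to\chi_+$ in probability. All variables are bounded, so
$$f_0(b)=\mathbb E_sY+o(1)=f_0(0)+o(1).$$
Therefore $f_0(b)=f_0(0)$. $\square$

### D.2 The Head Uses Every Feature

**Lemma D.2.** For every $v_*>0$ there is $K_0$ with the following property. For each $K\ge K_0$ there is $c>0$ such that
$$e^\top\Gamma e\ge c\,|Me|^4$$
for every $W$ with orthonormal columns and $v(W)\ge v_*$, and every unit vector $e\in\mathbb R^m$.

*Proof.* In this proof, $\|\cdot\|$ is the $L^2$ norm of a random vector.

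*Choice of $K_0$.* Realize the variables $Z'$ for all $N$ with the same noise. By (8) and dominated convergence, $F_N(Z')$ is continuous in $N$ as an element of $L^2$. Hence the set
$$\mathcal K=\{(N,u):\|N\|_{\rm op}\le1,\ |u|=1,\ \mathrm{Var}(F_N)\ge v_*/4\}$$
is compact.

At each point of $\mathcal K$, Lemma D.1 and the density of polynomials give a triple $p,i,j$ and a monomial $R$ with $\mathbb E[(Y-F_N)w_{pij}R(Z')]\ne0$. This expectation is continuous in $(N,u)$. So there are a finite list of triples and monomials, and a constant $c_1>0$, such that at each point of $\mathcal K$ one of these expectations has norm at least $2c_1$.

Let $F_{N,K}$ be the projection of $Y$ onto the polynomials of degree at most $K$ in $Z'$. The quantity $\|F_N-F_{N,K}\|$ is continuous in $N$ and decreases to zero as $K\to\infty$. By Dini's theorem, the convergence is uniform over $\|N\|_{\rm op}\le1$.

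Choose $K_0$ so that every listed monomial has degree at most $K_0-2$, and so that for all $K\ge K_0$, each point of $\mathcal K$ has a listed choice with
$$\big|\mathbb E[(Y-F_{N,K})\,w_{pij}\,R(Z')]\big|\ge c_1.\tag{9}$$

*The bound.* Fix $W$ and $e$. Put $\alpha=|Me|\le1$ and $\omega=(e^\top\Gamma e)^{1/2}$. We may assume $\alpha>0$. Let $u=Me/\alpha$.

Rotate the token coordinates so that $e$ is the first basis vector. Then $Z_p=(z_p,Z'_p)$, where $Z'$ is as in Section D.1 for some $N$ with $\|N\|_{\rm op}\le1$. The coordinate $z_p$ equals $\alpha t_p$ plus a standard Gaussian independent of everything else.

We have $\omega^2=\sum_p\|\partial H/\partial z_p\|^2$. By norm equivalence, every monomial of $H$ that involves some $z_p$ has coefficient $O(\omega)$. So $H$ is within $C\omega$ of a polynomial of degree at most $K$ in $Z'$. Since $F_{N,K}$ is also the projection of $H$ onto these polynomials,
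$$\|H-F_{N,K}\|\le C\omega.\tag{10}$$

If $C\omega>\sqrt{v_*}/2$, the claim follows from $\alpha\le1$. Otherwise, $\mathrm{Var}(F_N)\ge\mathrm{Var}(F_{N,K})\ge v_*/4$, so $(N,u)\in\mathcal K$. Take the triple and monomial from (9), and define
$$\hat w=(z_p-z_i)(z_p-z_j)-1.$$
Averaging $\hat w$ over the noise in $z_p,z_i,z_j$ gives $\alpha^2w_{pij}$. Since $\hat wR\in\mathcal P_K$, (3) and (10) give
$$0=\mathbb E[(Y-H)\,\hat wR]=\alpha^2\,\mathbb E[(Y-F_{N,K})\,w_{pij}R]+O(\omega).$$
By (9), $\omega\ge c\alpha^2$. $\square$

### D.3 Reduction to a Gradient Flow

Lemma B.4 applies. Put $\bar W_t=W_tQ_t^{-1/2}$, which has orthonormal columns and the same column space as $W_t$. The invariance in Lemma B.1 gives $\nabla\bar L(W_t)=\nabla\bar L(\bar W_t)Q_t^{-1/2}$. From (5), (7) and $|Q_t-I|\le C\beta$, we obtain
$$\bar W_{t+1}=\bar W_t-\eta\nabla\bar L(\bar W_t)+O\big(\eta(a_t+\tau+\beta g_t)\big).$$

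The flow $\dot W=-\nabla\bar L(W)$ preserves orthonormality. Running it from $\bar W_t$ for time $\eta$ gives $\bar W_t-\eta\nabla\bar L(\bar W_t)+O(\eta^2g_t)$.

There is therefore a right-continuous path on $[0,\eta T]$ that passes through $\bar W_t$ at time $\eta t$ and follows the flow between these times. By Lemma B.4, its jumps have total size
$$\Delta\le C\beta.$$
By choosing $c$ in Theorem 3.4, we can make $\sqrt d\,\Delta$ smaller than any given constant. In the next two sections, $M,\Gamma,v$ and $\sigma=\sigma(M)$ refer to this path.

Along the flow, Lemma B.1 shows that $W_\perp=(I-UU^\top)W$ satisfies $\dot W_\perp=-W_\perp\Gamma$. Since $W_\perp^\top W_\perp=I-M^\top M$,
$$\frac d{ds}M^\top M=(I-M^\top M)\Gamma+\Gamma(I-M^\top M).$$
Put $n=|M|^2$. Taking the trace, and using first-order perturbation of eigenvalues, we find that for almost every time
$$\dot n=2\,\mathrm{tr}\big((I-M^\top M)\Gamma\big),\qquad\frac d{ds}\sigma^2=2(1-\sigma^2)\,e^\top\Gamma e.\tag{11}$$
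Here $e$ is some unit eigenvector of $M^\top M$ with $|Me|=\sigma$.

So $n$, $\sigma$ and $v$ are nondecreasing between jumps. Taking $\Delta\le\frac\gamma4d^{-1/2}$, we have at all times
$$\sqrt n\ge\sigma\ge\tfrac\gamma2d^{-1/2}.\tag{12}$$

### D.4 Learning to Predict Better Than a Constant

**Lemma D.3.** There is $v_*>0$, independent of $K\ge\ell$, such that $v\ge v_*$ at all times after some $s_1=O(d^{\max(\ell-1,1)})$.

The independence from $K$ is needed because Lemma D.2 chooses $K$ from $v_*$.

*Proof.* Given the mask, $Y-\mathbb EY$ is a convex combination of $y-\mathbb Ey$ and $y'-\mathbb Ey$. It is therefore uncorrelated with every polynomial of degree below $\ell$ in the two latent vectors and the noise.

*The initial value of $v$.* By the definition of $\ell$ and polarization, there is a unit vector $u$ with $\mathbb E[(y-\mathbb Ey)\langle u,\zeta\rangle^\ell]\ne0$. Choose a unit vector $e$ with $Me=\alpha u$ and $\alpha\ge\sigma$. For $p\in O$, (3) gives
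$$\mathbb E\big[(H-\mathbb EY)\langle e,Z_p\rangle^\ell\big]=\lambda_p\,\alpha^\ell\,\mathbb E\big[(y-\mathbb Ey)\langle u,\zeta\rangle^\ell\big].$$
Here $\lambda_p\ge1/P$ is the mean fraction of patches that share a source with $p$. By Cauchy–Schwarz, $v$ is at least a $K$-independent multiple of $\sigma^{2\ell}$. Lemma B.3 then gives $v/n^\ell\ge\gamma_1$ at time zero, where $\gamma_1>0$ does not depend on $K$.

*A Poincaré inequality.* We claim that, for $n\le1$,
$$\mathrm{tr}\,\Gamma\ge\ell(1-\Lambda_0n)\,v,\tag{13}$$
where $\Lambda_0$ does not depend on $K$. For $\ell=1$, this is the type of inequality proved by Bardet et al. (2018).

Write $Z=\mu+g$, where $g$ is standard Gaussian and the random mean satisfies $|\mu|\le C\sqrt n$. Fix a possible value $\mu_0$ of $\mu$, and let $\mathbb E_0$ be the expectation under $N(\mu_0,I)$. Relative to this law, $Z$ has a density $\varrho$ that is a mixture of Gaussian likelihood ratios with shifts $O(\sqrt n)$. So $(\mathbb E_0|\varrho-1|^4)^{1/4}\le C\sqrt n$.

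Let $h$ be a coordinate of $H-\mathbb EY$. Let $R$ be a normalized Hermite polynomial centered at $\mu_0$, of degree below $\ell$. By (3), $\mathbb E_0[hR\varrho]=0$. Hölder's inequality gives
$$|\mathbb E_0[hR]|=|\mathbb E_0[hR(1-\varrho)]|\le C\sqrt n\,(\mathbb E_0h^2)^{1/2}.$$
Thus degrees below $\ell$ carry at most a fraction $\Lambda_0n$ of $\mathbb E_0h^2$. The Hermite expansion gives $\mathbb E_0|\nabla h|^2\ge\ell(1-\Lambda_0n)\mathbb E_0h^2$. None of these constants involves $K$. Averaging over $\mu_0$ and summing over coordinates proves (13).

*A monotone quantity.* Put $\Lambda=\Lambda_0+1$ and $n_*=1/(2\Lambda)$. Let $s_1$ be the first time at which $n\ge n_*$. Between jumps and before $s_1$, (11) and (13) give
$$\dot n\ge2\ell(1-\Lambda n)\,v\ge v.$$
Also, $\dot v=2|\nabla\bar L|^2\ge2|\dot M|^2\ge\dot n^2/(2n)$. Combining these gives $\dot v/v\ge\ell(1-\Lambda n)\,\dot n/n$. So
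$$\Psi=\sqrt v\,\big(e^{\Lambda n}/n\big)^{\ell/2}$$
is nondecreasing between jumps.

To control the jumps, write $\sqrt v=|b(M)\Sigma(M)^{-1/2}|$, where
$$b(M)=\mathbb E[(Y-\mathbb EY)\psi^\top],\qquad\Sigma(M)=\mathbb E[\psi\psi^\top].$$
The polynomial $b$ has no terms of degree below $\ell$. Hence $\sqrt v\le Cn^{\ell/2}$, and $\sqrt v$ has local Lipschitz constant at most $Cn^{(\ell-1)/2}$ in $M$. By (12), the jumps change $\Psi$ by at most $C\sqrt d\,\Delta$ in total. We make this at most $\sqrt{\gamma_1}/2$.

Up to and including time $s_1$, we have $\Lambda n\le1$ for large $d$. Therefore
$$v\ge\gamma_2n^\ell,\qquad\text{where }\gamma_2=\gamma_1/(4e^\ell).$$

*The time $s_1$.* Put $j=\max(\ell-1,1)$. Before $s_1$ we have $\dot n\ge\gamma_2n^{j+1}$, so $n^{-j}$ decreases at rate at least $\gamma_2$ between jumps. It starts at $O(d^j)$. By (12), the jumps add at most $Cd^{j+1/2}\Delta=O(d^j)$. Thus $s_1=O(d^j)$.

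At time $s_1$ we have $v\ge\gamma_2n_*^\ell$. Afterward, $v$ can decrease only at jumps, by $O(\Delta)=o(1)$ in total. So $v_*=\gamma_2n_*^\ell/2$ works. $\square$

### D.5 Proof of Theorem 3.4

Take $v_*$ from Lemma D.3, and let $K\ge\max(K_0,\ell)$ with $K_0$ from Lemma D.2. Fix a small constant $\varepsilon_1>0$, to be chosen after $K$.

After time $s_1$, and as long as $\sigma^2\le1-\varepsilon_1$, Lemma D.2 and (11) give
$$\frac d{ds}\sigma^{-2}\le-2c\,\varepsilon_1.$$
By (12), $\sigma^{-2}=O(d)$, and the jumps add at most $Cd^{3/2}\Delta=O(d)$ to it. So $\sigma^2$ reaches $1-\varepsilon_1$ within a further time $O(d)$. It then stays above $1-2\varepsilon_1$ for large $d$. Consequently,
$$\|(I-\Pi)U\|_{\rm op}^2=1-\sigma^2\le2\varepsilon_1$$
at step $T$. This proves the first item when $2\varepsilon_1\le\varepsilon^2$.

The remaining argument applies to both the CutMix loss and the ERM loss. Replace the $r$ singular values of $M=U^\top\bar W_T$ by ones to obtain $M^\circ$. With $Q=I$, this changes $\bar L$ by at most $C\varepsilon_1$.

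At $M^\circ$, the variables $((M^\circ Z_p)_p,Y)$ have the same law as $((U^\top\tilde x_p)_p,Y)$. The components of the patches orthogonal to $U$ are independent of the latter variables. By the density of polynomials, $\bar L$ at $M^\circ$ is therefore at most $L^*+\varepsilon/2$ for all large $K$.

Choosing $\varepsilon_1$ small gives $\bar L(W_T)\le L^*+3\varepsilon/4$ for both losses. This proves the third item. Finally, $\eta_hT\ge\eta T\ge Cd$, so Lemma B.4 gives
$$L_{\rm CutMix}(A_T,W_T)-\bar L_{\rm CutMix}(W_T)\le Ca_T^2=o(1).$$
This proves the second item. $\square$

### D.6 Proof of Corollary 3.5

The label is correlated with $\zeta^0$, so $\ell=1$. The coordinates $(\zeta^1,\dots,\zeta^k)$ form a $k$-hard block, and $\mathrm{acc}_E=\frac12$. Since $d=o(d^{k-2})$, Theorem 3.3 gives both claims about ERM and Cutout.

For CutMix, decode each patch from the signs of $U^\top\tilde x_p$. This recovers the class of its source except with probability at most $(k+1)e^{-\mu^2/2}$. The label $Y$ is the average of the source labels of the $P$ patches. Averaging the decoded labels and applying Jensen's inequality shows that
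$$L^*_{\rm CutMix}\le(k+1)e^{-\mu^2/2}.$$

Every network satisfies $(1-\theta)L_{\rm ERM}\le L_{\rm CutMix}$. If its largest output does not identify the correct class, then $|f(X)-y|^2\ge\frac12$. By Theorem 3.4, the test error of the trained network is at most
$$4L_{\rm ERM}(A_T,W_T)\le\frac{4\big((k+1)e^{-\mu^2/2}+\varepsilon\big)}{1-\theta}.$$
This is below $0.01$ for large $\mu$ and small $\varepsilon$. $\square$
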